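# Trust Region Policy Optimization with Sinkhorn Divergences: Duality and Convergence for Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Terpin et al. proved that policy optimization over an optimal transport trust region has a one-dimensional strong dual. They asked whether this extends to the Sinkhorn divergence, and whether the extension would bring any benefit. We answer both questions. We derive the dual for the debiased Sinkhorn divergence at every regularization level $\eta\ge0$, with their theorem contained in the case $\eta=0$. For $\eta>0$ and a symmetric cost $c$, strong duality holds for all Markov decision processes if and only if the kernel $e^{-c/\eta}$ is positive semidefinite. When the state-occupancy measure has no atoms, it holds for every continuous cost. We then recover the optimal policy update from the dual solution. For positive semidefinite kernels, iterating this update with a fixed radius converges linearly to the optimal value, at a rate independent of the numbers of states and actions and of the initial distribution. Without regularization, the same method can need exponentially many iterations in the effective horizon.

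## 1 Introduction

Trust Region Policy Optimization (TRPO) [2] improves a policy by maximizing its expected advantage over nearby policies. The meaning of "nearby" determines both how the update is computed and how the iteration behaves. Terpin, Lanzetti, Yardim, Dörfler and Ramponi [1] use an optimal transport discrepancy, which reflects the geometry of the action space and lets the support of the policy change. Their main theorem [1, Theorem 1] reduces the update to a convex problem in one multiplier, for compact state and action spaces and jointly continuous advantages. The resulting algorithm is called OT-TRPO.

After proving this theorem, they ask whether it extends to the Sinkhorn divergence, and note that the benefit of such an extension is unclear. They also leave the convergence of OT-TRPO open.

The Sinkhorn divergence [3, 4] is the entropic transport cost corrected by two self-transport terms. The correction makes the divergence of a policy from itself zero, so the current policy belongs to every trust region. However, one self-transport term depends nonlinearly on the unknown policy and enters with a negative sign. The known duality theorems for entropic transport balls therefore do not apply, and we show that strong duality can fail.

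**Contributions.**

1. We extend [1, Theorem 1] to Sinkhorn divergences of every regularization level, with an explicit dual and an optimal policy update (Theorem 1 and Corollary 1). No compactness or continuity in the state is required.
2. We determine exactly which symmetric costs give strong duality for all Markov decision processes (Theorems 1 and 2).
3. We prove dimension-free linear convergence of the regularized method with a fixed radius (Theorem 3), and an exponential lower bound for OT-TRPO (Proposition 2).

## 2 Related Works

Duality for optimal transport balls comes from distributionally robust optimization (DRO) [5, 6]. Zhang, Yang and Gao [7] allow measurable losses and costs. At $\eta=0$, the equality of values in Theorem 1 can be deduced from their result by assigning infinite cost to any change of state. Our contribution to duality is the case $\eta>0$.

Entropic duals are known when the reference measure of the entropy is fixed, both in DRO [8, 9] and in policy optimization with finitely many actions [10]. Guo [11] recenters the entropic cost on a finite space by an affine correction and obtains a scalar dual. These constraints do not contain the self-transport term of the unknown measure. The debiased divergence is used in [12] to constrain a parametrized adversary. We know of no earlier explicit dual for the debiased trust region problem, and of no characterization of when it is exact.

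Our starting point is the work of Feydy et al. [4], who proved nonnegativity and convexity of the divergence for positive universal kernels, using a variational formula for the self-transport term. Janati, Cuturi and Gramfort [13] absorb this term into a modified kernel to compute barycenters on finite grids, and we use the same idea. The conjugate of the self-transport term alone appears in [14]. Hardion and Lavenant [15] derive optimality conditions for a Sinkhorn-penalized step of a single measure, and show that the associated flow reaches the optimal energy. The quadratic behavior of the divergence along mixtures was established in [16]; we prove a uniform bound of this type.

Song et al. [10] prove convergence of transport-based updates in finite spaces when the multiplier is driven to zero. The analyses in [17, 18] concern entropy-regularized returns. We treat the unregularized return, with the multiplier determined by a fixed radius. Dimension-free linear rates are known for policy mirror descent with sufficiently large adaptive steps [19]. Statewise improvement bounds that are quadratic in the largest advantage, which our proof also uses, appear in [20] for projected policy gradient.

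## 3 Preliminaries

**Notation.** We write $\mathcal P(\mathcal X)$ for the Borel probability measures on $\mathcal X$, $\langle f,m\rangle=\int f\,dm$, and $\operatorname{osc}f=\sup f-\inf f$. For a probability measure $p$ and a nonzero finite measure $m$, let $\mathrm{KL}(p|m)=\int\log\frac{dp}{dm}\,dp$, with value $+\infty$ if $p\not\ll m$. Jensen's inequality gives
$$\mathrm{KL}(p|m)\ge-\log m(\mathcal X),\quad\text{with equality if and only if }p=m/m(\mathcal X).\tag{1}$$

**Markov Decision Process.** An MDP $(\mathcal S,\mathcal A,P,r,\rho,\gamma)$ has transition kernel $P$, reward $r$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. A policy $\pi\in\Pi$ is a Borel map $s\mapsto\pi_s\in\mathcal P(\mathcal A)$. Its value, action-value and advantage functions are $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$. We set $J(\pi)=\langle V^\pi,\rho\rangle$ and $V^*=\sup_{\pi\in\Pi}V^\pi$.

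Let $P_\pi$ be the state transition operator under $\pi$. The occupancy measure is $\rho_\pi=(1-\gamma)\sum_t\gamma^t\rho P_\pi^t$. We use the performance difference lemma [21] in the form
$$V^{\tilde\pi}-V^\pi=\sum_{t\ge0}\gamma^tP_{\tilde\pi}^tu,\qquad u(s)=\langle A^\pi(s,\cdot),\tilde\pi_s\rangle.\tag{2}$$

**Optimal transport.** Let $c:\mathcal A\times\mathcal A\to[0,\infty)$ vanish on the diagonal, and let $\Gamma(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. For $\eta\ge0$, the entropic cost and the *Sinkhorn divergence* are
$$W_\eta(\mu,\nu)=\min_{\xi\in\Gamma(\mu,\nu)}\big\{\langle c,\xi\rangle+\eta\,\mathrm{KL}(\xi|\mu\otimes\nu)\big\},$$
$$C_\eta(\mu,\nu)=W_\eta(\mu,\nu)-\tfrac12W_\eta(\mu,\mu)-\tfrac12W_\eta(\nu,\nu).$$
The entropy term is omitted when $\eta=0$, so $C_0=W_0$ is the discrepancy of [1]. For every $\eta$ we have $C_\eta(\mu,\mu)=0$, $C_\eta(\delta_a,\delta_{a'})=c(a,a')$ and $|C_\eta|\le\|c\|_\infty$.

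For $\eta>0$ and a finite signed measure $z$, put
$$k=e^{-c/\eta},\qquad Kz(a)=\int k(a,a')\,dz(a'),\qquad q(z)=\langle Kz,z\rangle.$$
We call $k$ *positive semidefinite* if it is symmetric and $q\ge0$. For continuous $c$, it suffices to test finitely supported $z$. We call $k$ *positive definite* if also $q(z)>0$ for all $z\ne0$. This holds for $\|a-a'\|_2^p$ with $0<p\le2$ and for the binary cost on a finite set, hence for both costs used in the main benchmarks of [1].

## 4 Sinkhorn Divergences for Trust Region Policy Optimization

We first formulate the update, then state its dual and describe its solution. The longer proofs are in the appendix.

### 4.1 Policy iteration with Sinkhorn trust regions

Given a policy $\pi$ and a radius $\varepsilon>0$, the update solves
$$\sup_{\tilde\pi\in\Pi}\left\{\int_{\mathcal S}\int_{\mathcal A}A^\pi(s,a)\,d\tilde\pi_s(a)\,d\rho_\pi(s)\;:\;\int_{\mathcal S}C_\eta(\pi_s,\tilde\pi_s)\,d\rho_\pi(s)\le\varepsilon\right\}.\tag{P}$$
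For $\eta=0$, this is the problem studied in [1].

### 4.2 Dual of problem (P)

**Assumption 1.** The space $\mathcal S$ is standard Borel, $\mathcal A$ is compact metric, $P$ is a Borel kernel, and $r$ is bounded and Borel. The cost $c$ is continuous.

**Assumption 2.** For the current policy $\pi$ and each $s$, the function $A^\pi(s,\cdot)$ is upper semicontinuous.

Both follow from the assumptions of [1]. Assumption 2 holds for all policies if $r(s,\cdot)$ is upper semicontinuous and $P(B|s,\cdot)$ is continuous for every $s$ and Borel set $B$.

For $\eta>0$, let $\mathcal M$ be the set of nonzero finite measures $m\ge0$ on $\mathcal A$ such that
$$\iint e^{w(a)-w(a')}k(a,a')\,dm(a)\,dm(a')\le1\quad\text{for some continuous }w.$$
If $c$ is symmetric, the factor $e^{w(a)-w(a')}$ can be replaced by $\cosh(w(a)-w(a'))\ge1$. In that case
$$\mathcal M=\{m\ge0:\ m\ne0,\ q(m)\le1\}.$$

For $\lambda,\eta>0$, define the *regularized advantage*
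$$\Phi_\lambda(s)=\lambda\eta\max_{m\in\mathcal M}\int_{\mathcal A}\log\left(\int_{\mathcal A}e^{\frac{A^\pi(s,a')-\lambda c(a,a')}{\lambda\eta}}\,dm(a')\right)d\pi_s(a)+\frac\lambda2W_\eta(\pi_s,\pi_s).\tag{3}$$
If $\lambda=0$ or $\eta=0$, define instead
$$\Phi_\lambda(s)=\int_{\mathcal A}\max_{a'\in\mathcal A}\{A^\pi(s,a')-\lambda c(a,a')\}\,d\pi_s(a).\tag{4}$$

**Theorem 1 (Dual formulation).** *Let Assumptions 1 and 2 hold, and let $\eta\ge0$ and $\varepsilon>0$. The maximum in (3) is attained, and*
$$\min_{\lambda\ge0}G(\lambda),\qquad G(\lambda)=\lambda\varepsilon+\int_{\mathcal S}\Phi_\lambda\,d\rho_\pi,\tag{D}$$
*is a convex problem with a minimizer. The optimal values satisfy*
$$0\le\operatorname{val}(\mathrm D)-\operatorname{val}(\mathrm P)\le2\|A^\pi\|_\infty\sup_{s\in\mathcal S}\rho_\pi(\{s\}).\tag{5}$$
*They are equal, and (P) has a maximizer, in each of the following cases:*

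- *(a) $\eta=0$;*
- *(b) $\eta>0$ and $k$ is positive semidefinite;*
- *(c) $\rho_\pi$ has no atoms.*

Case (a) contains [1, Theorem 1]. Case (c) allows asymmetric costs and nonconvex trust regions. To describe the maximizer, let
$$\mathcal D_\lambda(s)=\operatorname*{argmax}_{\nu\in\mathcal P(\mathcal A)}\big\{\langle A^\pi(s,\cdot),\nu\rangle-\lambda C_\eta(\pi_s,\nu)\big\}.$$

**Corollary 1 (Optimal policy).** *In the setting of Theorem 1, let $\lambda^*$ solve (D).*

1. *There are policies $\underline\pi$ and $\overline\pi$ that, at every $s$, respectively minimize and maximize $C_\eta(\pi_s,\cdot)$ over $\mathcal D_{\lambda^*}(s)$.*
2. *If $\lambda^*=0$, then $\underline\pi$ solves (P). If $\lambda^*>0$, a solution in cases (a) and (b) is $t^*\underline\pi+(1-t^*)\overline\pi$, with $t^*\in[0,1]$ chosen to make the constraint tight. In case (c), there is a solution equal to $\overline\pi$ on a Borel set and to $\underline\pi$ elsewhere. Each of these solutions takes values in $\mathcal D_{\lambda^*}(s)$ at every $s$.*
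3. *If $\eta,\lambda^*>0$ and $k$ is positive definite, then (3) has a unique maximizer $m_s$ at $\lambda=\lambda^*$. The solution of (P) is unique $\rho_\pi$-almost everywhere, and is given by*
$$d\tilde\pi_s(a)=Km_s(a)\,dm_s(a).\tag{6}$$

Thus, for positive definite kernels, the mass splitting needed in [1] disappears. The next result shows that condition (b) cannot be weakened within the class of symmetric costs.

**Theorem 2 (Necessity).** *Let $\mathcal A$ be compact metric, let $c$ be continuous and symmetric, and let $\eta>0$. If $k$ is not positive semidefinite, there are a two-state MDP with action space $\mathcal A$ and continuous advantage functions, a policy $\pi$, and a radius $\varepsilon>0$ such that $\operatorname{val}(\mathrm P)<\operatorname{val}(\mathrm D)$.*

**Remark 1.** Take $\mathcal A=[0,1]$, $c=|a-a'|^p$ and any $\eta>0$. Strong duality then holds for all MDPs exactly when $p\le2$. Indeed, $q(\delta_0-2\delta_t+\delta_{2t})=(8-2^{p+1})t^p/\eta+O(t^{2p})$, which is negative for $p>2$ and small $t$.

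**Remark 2.** Replacing $\mathcal M$ by a single measure turns the first term of (3) into the dual integrand of [8]. Debiasing therefore amounts to optimizing the reference measure over $\mathcal M$. This couples all actions at a given state, so the dual no longer separates over $a$ as it does in (4).

**Discrete action spaces.** If $\mathcal A=\{a_1,\dots,a_n\}$ and (b) holds, the maximization in (3) is the concave program
$$\max_{m\ge0,\ m^\top Km\le1}\ \sum_i\pi_s(a_i)\log\sum_jK_{ij}\,e^{A^\pi(s,a_j)/(\lambda\eta)}\,m_j,$$
and (6) reads $\tilde\pi_s(a_i)=m_i(Km)_i$. There are $n$ variables per state, and no transport plan has to be formed.

### 4.3 Policy improvement

The update improves the value at every state, with no error term in $\eta$.

**Proposition 1 (Performance improvement).** *In cases (a) and (b), the policy $\tilde\pi$ of Corollary 1 satisfies, for all $s$,*
$$V^{\tilde\pi}(s)-V^\pi(s)\ \ge\ \Phi_{\lambda^*}(s)+\lambda^*C_\eta(\pi_s,\tilde\pi_s)\ \ge\ \Phi_{\lambda^*}(s)\ \ge\ 0.$$

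## 5 Sinkhorn Trust Region Policy Optimization Algorithm

Repeating the update gives the following method, which is OT-TRPO with exact updates when $\eta=0$.

> **Algorithm 1.** Fix $\eta$, $\varepsilon$ and a policy $\pi^0$. For $n=0,1,\dots$:
> 1. Compute $A^{\pi^n}$ and $\rho_{\pi^n}$.
> 2. Find a minimizer $\lambda_n$ of (D).
> 3. Define $\pi^{n+1}$ at every state by Corollary 1.

**Step 2 (evaluation of $G$).** The self-transport term in (3) does not depend on $\lambda$ and is computed once per state. In case (b), the accuracy of any candidate $m\in\mathcal M$ can be certified by one maximization over actions. With $h=A^\pi(s,\cdot)/(\lambda\eta)$, put
$$\Lambda(m)=\int\log K(e^hm)\,d\pi_s,\qquad\theta(m)=\sup_{a'}\frac{e^{h(a')}}{Km(a')}\int\frac{k(a,a')}{K(e^hm)(a)}\,d\pi_s(a).\tag{7}$$
Here $\Lambda$ is the objective in (3). For $m'\in\mathcal M$, the Jensen and Cauchy–Schwarz inequalities give
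$$\Lambda(m')-\Lambda(m)\le\log\big(\theta(m)\langle Km,m'\rangle\big)\le\log\theta(m).$$
The bound is zero at a maximizer. Indeed, a maximizer has $q(m)=1$ and maximizes $\Lambda-\frac12\log q$ over all nonzero finite measures. Differentiating in the direction $\delta_{a'}$ then gives $\theta(m)\le1$.

**Step 2 (finding $\lambda_n$).** Since $\Phi_\lambda\ge0$, every minimizer of (D) satisfies
$$\lambda^*\varepsilon\le G(\lambda^*)\le G(0)=\int\max_aA^\pi(s,a)\,d\rho_\pi(s).\tag{8}$$
The search is therefore over a known interval.

## 6 Convergence and Insights

For $\eta>0$, define
$$L=\eta\big(e^{3\|c\|_\infty/\eta}-e^{\|c\|_\infty/\eta}\big).$$
If $\eta\ge\|c\|_\infty$, then $L\le18\|c\|_\infty$.

**Theorem 3 (Linear convergence).** *Let $\eta>0$ and let $k$ be positive semidefinite. Suppose Assumption 1 holds and every iterate satisfies Assumption 2. For every $\varepsilon>0$ and every initial policy, Algorithm 1 satisfies*
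$$\|V^*-V^{\pi^n}\|_\infty\le2^{-\lfloor n/N\rfloor}\|V^*-V^{\pi^0}\|_\infty,\qquad N=\left\lceil\frac{16\max\{L/\varepsilon,\,1/2\}}{(1-\gamma)^2}\right\rceil.$$

The initial policy may be deterministic, and the advantage need not be concave in the action. No coverage condition is imposed on $\rho$. For $\eta=0$, no comparable bound holds.

**Proposition 2 (Lower bound for OT-TRPO).** *For every integer $H\ge2$, there are a finite MDP, a policy $\pi^0$ and a radius $\varepsilon\ge1/(16H)$ with the following properties. The discount factor is $\gamma=1-1/H$, all values lie in $[0,1]$, $\rho$ has full support, $\mathcal A\subset[0,1]$ and $c=|a-a'|$. With $\eta=0$, every sequence of exact updates satisfies*
$$\sup_\pi J(\pi)-J(\pi^n)\ge\frac1{16}\qquad\text{for all }n\le\frac18\left(\frac32\right)^H.$$

On the same instances, with the same cost and radius, Theorem 3 shows that $\eta=1$ reaches accuracy $\delta$ in $O(H^3\log(2/\delta))$ iterations. The difference comes from small transfers of mass. Moving a fraction $t$ of the mass to a distant action can cost order $t$ under $C_0$, so a small advantage may be ignored entirely. Under $C_\eta$ it costs at most $Lt^2$, so every state with a positive advantage improves.

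## 7 Conclusion and Future Work

The duality theorem of [1] extends to Sinkhorn divergences. For symmetric costs, positive semidefiniteness of $e^{-c/\eta}$ is exactly the condition for it to hold in all MDPs. Under this condition, regularization also gives a polynomial iteration bound that the unregularized method lacks.

Our bounds count iterations with exact advantages and exact updates at all states, and we report no experiments. For continuous actions, (3) is an optimization over measures and must be approximated in practice. It remains to analyze sampled and parametrized versions, and to find the best dependence of the rate on $\eta$ and $\varepsilon$.

## Appendix A: Proofs

We give $\mathcal P(\mathcal A)$ the weak topology, which makes it compact and metrizable. We write $(f\oplus g)(a,a')=f(a)+g(a')$ and, for $\eta>0$, $\kappa=e^{-\|c\|_\infty/\eta}$. Thus $\kappa\le k\le1$. We use three standard facts.

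**(F1) Potentials** [22; 4, Section 2.1]. For $\eta>0$ and $\mu,\nu\in\mathcal P(\mathcal A)$, there are continuous $f,g$ such that, for all $a,a'$,
$$e^{-f(a)}=\int k(a,\cdot)\,e^{g}\,d\nu,\qquad e^{-g(a')}=\int k(\cdot,a')\,e^{f}\,d\mu.$$
For any such pair, $e^{f\oplus g}k\,\mu\otimes\nu$ is the optimal coupling and $W_\eta(\mu,\nu)=\eta(\langle f,\mu\rangle+\langle g,\nu\rangle)$.

**(F2) Continuity.** The function $W_\eta$ is jointly continuous. For $\eta=0$, see [23, Theorem 5.20]. For $\eta>0$, the potentials in (F1), normalized by $f(a_0)=0$, are uniformly bounded and equicontinuous. Along convergent marginals, their uniform limit points solve the limiting system, which gives the claim.

**(F3) Selection** [24, Corollary 1]. Let $X$ be standard Borel, $Y$ compact metric, and $E\subset X\times Y$ Borel with nonempty compact sections $E_x$. If $F:E\to\mathbb R$ is Borel and upper semicontinuous on each section, some Borel map selects a maximizer of $F(x,\cdot)$ on $E_x$ for every $x$.

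For $\eta>0$, we have $W_\eta(\mu,\nu)=\eta\min_{\xi\in\Gamma(\mu,\nu)}\mathrm{KL}(\xi|k\,\mu\otimes\nu)$. Applying (1) with reference measure $e^{f\oplus g}k\,\mu\otimes\nu$ gives, for all continuous $f,g$,
$$W_\eta(\mu,\nu)/\eta\ge\langle f,\mu\rangle+\langle g,\nu\rangle-\log\langle e^{f\oplus g}k,\mu\otimes\nu\rangle.\tag{9}$$

### A.1 Proof of Theorem 1 and Corollary 1

Put $\ell_s(\nu)=\langle A^\pi(s,\cdot),\nu\rangle$ and $d_s(\nu)=C_\eta(\pi_s,\nu)$. Both are bounded and Borel in $(s,\nu)$, and vanish at $\nu=\pi_s$. In $\nu$, the first is upper semicontinuous and the second is continuous. Hence $\mathcal D_\lambda(s)$ is nonempty and compact.

We begin with a form of [4, Proposition 3] that needs neither symmetry nor positive semidefiniteness.

**Lemma 1 (Self-transport).** *For $\eta>0$ and $\nu\in\mathcal P(\mathcal A)$,*
$$\min_{m\in\mathcal M}\mathrm{KL}(\nu|m)=-\frac{W_\eta(\nu,\nu)}{2\eta}.$$
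*If $c$ is symmetric, every minimizer $m_\nu$ satisfies $\nu=(Km_\nu)\,m_\nu$, and hence $q(m_\nu)=1$.*

*Proof.* Let $\xi$ be the optimal coupling of $\nu$ with itself. Let $m\in\mathcal M$, with $w$ as in the definition of $\mathcal M$. The two marginals of $\xi$ agree, so the chain rule for relative entropy gives
$$\mathrm{KL}\big(\xi\,\big|\,e^{w\oplus(-w)}k\,m\otimes m\big)=W_\eta(\nu,\nu)/\eta+2\,\mathrm{KL}(\nu|m).$$
The reference measure has mass at most one. By (1), the left side is nonnegative, and it vanishes exactly when the reference measure equals $\xi$. This happens for $m=e^{(f+g)/2}\nu$ and $w=(f-g)/2$, with $f,g$ from (F1).

If $c$ is symmetric, we may take $w=0$ for every $m\in\mathcal M$. A minimizer then satisfies $\xi=k\,m\otimes m$. Taking a marginal completes the proof. ∎

**Lemma 2 (Regularized advantage).** *For all $\eta,\lambda\ge0$,*
$$\Phi_\lambda(s)=\max_{\nu\in\mathcal P(\mathcal A)}\{\ell_s(\nu)-\lambda d_s(\nu)\}\ge0.\tag{10}$$
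*If $\lambda,\eta>0$, the maximum in (3) is attained. If also $c$ is symmetric, then $\mathcal D_\lambda(s)$ consists of the measures $(Km)\,m$ with $m$ a maximizer in (3).*

*Proof.* Write $\mu=\pi_s$. Taking $\nu=\mu$ shows that the maximum in (10) is nonnegative. The identity is immediate for $\lambda=0$.

Let $\eta=0$. Integrating $A^\pi(s,a')-\lambda c(a,a')$ against an optimal coupling of $\mu$ and $\nu$ shows that $\ell_s(\nu)-\lambda d_s(\nu)$ is at most (4). For the reverse inequality, push $\mu$ forward by a Borel selection of the maximizers in (4), which exists by (F3).

Now let $\lambda,\eta>0$, and take $h,\Lambda$ as in (7). For $\xi\in\Gamma(\mu,\nu)$, the chain rule gives
$$\mathrm{KL}(\xi|k\,\mu\otimes m)=\mathrm{KL}(\xi|k\,\mu\otimes\nu)+\mathrm{KL}(\nu|m).$$
Minimizing the two terms separately and using Lemma 1, we obtain
$$C_\eta(\mu,\nu)+\tfrac12W_\eta(\mu,\mu)=\eta\min_{\xi\in\Gamma(\mu,\nu),\ m\in\mathcal M}\mathrm{KL}(\xi|k\,\mu\otimes m).\tag{11}$$
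For $m\in\mathcal M$, define
$$d\xi_m(a,a')=\frac{k(a,a')\,e^{h(a')}}{K(e^hm)(a)}\,d\mu(a)\,dm(a').$$
This is a probability measure with first marginal $\mu$. Every $\xi\in\Gamma(\mu,\nu)$ satisfies
$$\langle h,\nu\rangle-\mathrm{KL}(\xi|k\,\mu\otimes m)=\Lambda(m)-\mathrm{KL}(\xi|\xi_m).$$
Combining this with (11) yields
$$\ell_s(\nu)-\lambda d_s(\nu)=\frac\lambda2W_\eta(\mu,\mu)+\lambda\eta\max_{\xi\in\Gamma(\mu,\nu),\ m\in\mathcal M}\big\{\Lambda(m)-\mathrm{KL}(\xi|\xi_m)\big\}.$$
Maximizing over $\nu$ frees the second marginal of $\xi$. For fixed $m$, the unique best choice is then $\xi=\xi_m$, which proves (10).

The maximum over $\nu$ is attained, so the maximum of $\Lambda$ is attained too. The optimal $\nu$ are precisely the second marginals of $\xi_m$ for maximizers $m$ of $\Lambda$. For such a pair, $(\xi_m,m)$ attains the minimum in (11), so $m$ minimizes $\mathrm{KL}(\nu|\cdot)$. The last claim now follows from Lemma 1. ∎

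**Proposition 3 (Weak duality).** *If $\tilde\pi$ is feasible and $\lambda\ge0$, then $\int\ell_s(\tilde\pi_s)\,d\rho_\pi\le G(\lambda)$. Equality holds if and only if $\tilde\pi_s\in\mathcal D_\lambda(s)$ for $\rho_\pi$-almost every $s$, and either $\lambda=0$ or the constraint is tight.*

*Proof.* By (10) and (F3), $\Phi_\lambda$ is Borel. We have
$$G(\lambda)-\int\ell_s(\tilde\pi_s)\,d\rho_\pi=\int\big[\Phi_\lambda(s)-\ell_s(\tilde\pi_s)+\lambda d_s(\tilde\pi_s)\big]d\rho_\pi+\lambda\Big(\varepsilon-\int d_s(\tilde\pi_s)\,d\rho_\pi\Big).\tag{12}$$
The bracket is nonnegative by (10), and the last term is nonnegative by feasibility. ∎

The next lemma is known for positive kernels [4, 25]. We include the proof because we also need (13) for indefinite ones.

**Lemma 3 (Convexity and sign).** *If $\eta>0$ and $c$ is symmetric, then*
$$C_\eta(\mu,\nu)\ge\tfrac\eta2\,q(m_\mu-m_\nu).\tag{13}$$
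*In cases (a) and (b), $C_\eta(\mu,\cdot)$ is nonnegative and convex.*

*Proof.* Apply (9) with $f=-\log Km_\mu$ and $g=-\log Km_\nu$. Lemma 1 gives $e^f\mu=m_\mu$ and $\langle f,\mu\rangle=W_\eta(\mu,\mu)/(2\eta)$, and likewise for $\nu$. Therefore
$$C_\eta(\mu,\nu)/\eta\ge-\log\langle Km_\nu,m_\mu\rangle\ge1-\langle Km_\nu,m_\mu\rangle=\tfrac12q(m_\mu-m_\nu).$$
In case (b), this is nonnegative. The set $\mathcal M$ is then convex, so convexity follows from (11) and the joint convexity of KL. In case (a), nonnegativity is clear, and convexity follows by mixing couplings. ∎

**Lemma 4 (Properties of $\Phi$).** *The function $\lambda\mapsto\Phi_\lambda(s)$ is convex and $\|c\|_\infty$-Lipschitz. Its one-sided derivatives are*
$$\partial_+\Phi_\lambda(s)=-\min_{\mathcal D_\lambda(s)}d_s\quad(\lambda\ge0),\qquad\partial_-\Phi_\lambda(s)=-\max_{\mathcal D_\lambda(s)}d_s\quad(\lambda>0).$$
*For every $\lambda\ge0$, both extrema are attained by Borel selections.*

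*Proof.* Convexity and the Lipschitz bound follow from (10). For $\lambda<\lambda'$, $\nu\in\mathcal D_\lambda(s)$ and $\nu'\in\mathcal D_{\lambda'}(s)$, optimality gives
$$-d_s(\nu)\le\frac{\Phi_{\lambda'}(s)-\Phi_\lambda(s)}{\lambda'-\lambda}\le-d_s(\nu').$$
As $\lambda'\downarrow\lambda$, every limit point of $\nu'$ lies in $\mathcal D_\lambda(s)$, by upper semicontinuity of $\ell_s$ and continuity of $d_s$ and of $\lambda\mapsto\Phi_\lambda(s)$. This gives the right derivative. Letting $\lambda\uparrow\lambda'$ gives the left derivative in the same way.

The graph of $\mathcal D_\lambda$ is Borel because $\Phi_\lambda$ is. Applying (F3) to $\pm d_s$ on this graph gives the selections. ∎

*Proof of Theorem 1 and Corollary 1.* The function $G$ is convex and continuous, with $G(\lambda)\ge\lambda\varepsilon$, so it has a minimizer. Let $\lambda^*$ be any minimizer, and take $\underline\pi,\overline\pi$ from Lemma 4. Write $\underline d(s)=d_s(\underline\pi_s)$ and $\overline d(s)=d_s(\overline\pi_s)$. Dominated convergence and the first-order conditions at $\lambda^*$ give
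$$\int\underline d\,d\rho_\pi\le\varepsilon,\qquad\text{and}\qquad\int\overline d\,d\rho_\pi\ge\varepsilon\ \text{ if }\lambda^*>0.\tag{14}$$
If $\lambda^*=0$, then $\underline\pi$ is feasible and attains $G(0)$ by Proposition 3. Assume from now on that $\lambda^*>0$.

*Cases (a) and (b).* We mix the two selections, as in [1, 5]. By Lemma 3, $\mathcal D_{\lambda^*}(s)$ is convex. On this set, $d_s=(\ell_s-\Phi_{\lambda^*}(s))/\lambda^*$ is affine. By (14), some mixture $t^*\underline\pi+(1-t^*)\overline\pi$ therefore makes the constraint tight. It attains $G(\lambda^*)$ by Proposition 3.

*The bound (5) and case (c).* We split the states instead, following the convexification idea of [26]. Identify $\mathcal S$ with a Borel subset of $[0,1]$, and extend $\underline d,\overline d$ by zero. The policy equal to $\overline\pi$ on $[0,x)$ and to $\underline\pi$ elsewhere has average divergence
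$$F(x)=\int\underline d\,d\rho_\pi+\int_{[0,x)}(\overline d-\underline d)\,d\rho_\pi.$$
This function is nondecreasing and left-continuous, and $F(0)\le\varepsilon$. Let $x$ be the largest point of $[0,1]$ with $F(x)\le\varepsilon$. Taking the right limit, or using (14) if $x=1$, gives
$$0\le\varepsilon-F(x)\le\rho_\pi(\{x\})\big(\overline d(x)-\underline d(x)\big).$$
For every $s$, we have $\lambda^*(\overline d(s)-\underline d(s))=\ell_s(\overline\pi_s)-\ell_s(\underline\pi_s)\le2\|A^\pi\|_\infty$. By (12), this feasible policy is within $2\|A^\pi\|_\infty\rho_\pi(\{x\})$ of $G(\lambda^*)$. This proves (5), and gives equality and attainment in case (c).

*Uniqueness.* Let $k$ be positive definite. The function $\Lambda$ is concave, and $\Lambda(\tau m)=\Lambda(m)+\log\tau$. The midpoint of two distinct maximizers would have $q<1$, so scaling it up would give a larger value. Hence the maximizer $m_s$ is unique. Lemma 2 gives $\mathcal D_{\lambda^*}(s)=\{(Km_s)\,m_s\}$, and Proposition 3 yields (6). ∎

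### A.2 Proof of Theorem 2

We find a measure $\mu$ on a finite set $I$ such that $C_\eta(\mu,\cdot)$ takes negative values, but only to second order in the mass outside $I$. This forces a jump in the divergences of the Lagrangian maximizers. We then place the radius inside the jump.

**Step 1: choice of $I$.** We claim that there is a nonempty finite set $I$, on which $k$ is positive definite, with the following property. For any weights $\omega_i>0$, some finitely supported signed measure $z$, nonnegative outside $I$, satisfies
$$q(z)+\sum_{i\in I}\omega_i\,(Kz(i))^2<0.\tag{15}$$

Let $E$ be a minimal finite set whose kernel matrix $K_E$ is not positive semidefinite. Choose $e\in E$ and put $E'=E\setminus\{e\}$, which is nonempty.

If $K_{E'}$ is positive definite, take $I=E'$. Let $z=\delta_e-y$, where $y$ is supported on $I$ and chosen so that $Kz=0$ on $I$. Then $q(z)$ is the Schur complement of $K_{E'}$ in $K_E$. It is negative, so (15) holds.

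Otherwise, $K_{E'}$ is positive semidefinite and singular. The matrix $K_E$ is nonsingular: if $K_Ev=0$ and $v_i\ne0$, minimality would give $q(z)=q(z-z_iv/v_i)\ge0$ for every $z$ on $E$. Hence $v\mapsto Kv(e)$ is injective on $\ker K_{E'}$. This null space is thus spanned by one vector $v$, which we choose with $Kv(e)<0$.

Since $k>0$, the vector $v$ has entries of both signs. Choose $j$ with $v_j>0$ and let $I=E'\setminus\{j\}$. No nonzero multiple of $v$ is supported on $I$, so $K_I$ is positive definite. For $\tau>0$, the measure $z=\delta_e+\tau v$ is nonnegative outside $I$. The restriction of $Kz$ to $I$ does not depend on $\tau$, while $q(z)=1+2\tau Kv(e)\to-\infty$. This proves the claim.

**Step 2: negative values.** Let $\mu$ be uniform on $I$. The measure $m=m_\mu$ also has support $I$. Take $z$ from Step 1 with $\omega_i=\mu(\{i\})/(Km(i))^2$. For small $t>0$, the measure $m+tz$ is nonnegative and nonzero.

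The proof of Lemma 2, applied with $h=0$, and Lemma 1 give
$$-\frac1\eta\min_\nu C_\eta(\mu,\nu)=\max_{m'\in\mathcal M}\int\log\frac{Km'}{Km}\,d\mu.$$
Choose $m'=(m+tz)/\sqrt{q(m+tz)}$ and use $\log q\le q-1$. The right side is then at least
$$\int\log\Big(1+t\frac{Kz}{Km}\Big)d\mu-t\langle Kz,m\rangle-\frac{t^2}2q(z)=-\frac{t^2}2\left[\int\Big(\frac{Kz}{Km}\Big)^2d\mu+q(z)\right]+O(t^3).$$
The linear terms cancel because $\mu=(Km)\,m$. By (15), the expression is positive for small $t$. So $C_\eta(\mu,\cdot)$ takes a negative value.

**Step 3: a quadratic lower bound.** Put $x(\nu)=\nu(\mathcal A\setminus I)$, and let $|\cdot|$ denote the total variation norm. Split $m_\nu-m_\mu=z'+z''$ into its parts on and off $I$.

We have $q(z')\ge\alpha|z'|^2$ for a fixed $\alpha>0$, and $q(z'')\ge0$ because $z''\ge0$. Since $k\le1$,
$$q(z'+z'')\ge\alpha|z'|^2-2|z'||z''|\ge-|z''|^2/\alpha.$$
Also $1=q(m_\nu)\le m_\nu(\mathcal A)^2$, so $Km_\nu\ge\kappa$ and $|z''|\le x(\nu)/\kappa$. With $B=\eta/(2\alpha\kappa^2)$, inequality (13) gives
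$$C_\eta(\mu,\nu)\ge-Bx(\nu)^2.\tag{16}$$

**Step 4: the jump.** Let $\beta=\sup\{-C_\eta(\mu,\nu)/x(\nu):x(\nu)>0\}$. Steps 2 and 3 give $0<\beta\le B$ and
$$C_\eta(\mu,\nu)+\beta x(\nu)\ge0\quad\text{for all }\nu.\tag{17}$$
If equality holds in (17), then (16) forces $x(\nu)=0$ or $x(\nu)\ge\beta/B$. Accordingly,
$$C_\eta(\mu,\nu)=0\quad\text{or}\quad C_\eta(\mu,\nu)\le-\beta^2/B.\tag{18}$$
Both alternatives occur. The first occurs at $\nu=\mu$. For the second, take a maximizing sequence $\nu_j$ in the definition of $\beta$. By (16), $\liminf x(\nu_j)\ge\beta/B$, so any limit point has divergence at most $-\beta^2/B$. It attains equality in (17) because $x$ is lower semicontinuous.

**Step 5: the MDP.** Take two absorbing states $1,2$ with uniform initial distribution. Then $\rho_\pi$ is uniform and $A^\pi(s,a)=r(s,a)-\langle r(s,\cdot),\pi_s\rangle$. Since $k\not\equiv1$, there are actions $a,b$ with $\sigma=c(a,b)>0$. Put $\lambda_0=1/\beta$, fix $R>2\lambda_0\|c\|_\infty$, and set
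$$\pi_1=\mu,\quad r(1,\cdot)=\mathbf 1_I,\qquad\pi_2=\delta_a,\quad r(2,\cdot)=R\,\mathbf 1_{\{b\}}.$$
These rewards are upper semicontinuous.

At state 1, $\ell_1=-x$, so $\mathcal D_{\lambda_0}(1)$ is the equality set of (17). At state 2, the bound $W_\eta(\nu,\nu)\le\langle c,\nu\otimes\nu\rangle\le2\|c\|_\infty(1-\nu(\{b\}))$ gives
$$C_\eta(\delta_a,\nu)\ge\sigma-2\|c\|_\infty\big(1-\nu(\{b\})\big).$$
By the choice of $R$, it follows that $\mathcal D_{\lambda_0}(2)=\{\delta_b\}$.

Choose $0<\delta<\min\{\sigma,\beta^2/B\}$ and $\varepsilon=(\sigma-\delta)/2$. Lemma 4 and Step 4 give $\partial_-G(\lambda_0)<0<\partial_+G(\lambda_0)$, so $\lambda_0$ solves (D). Problem (P) has a maximizer $\tilde\pi$ by compactness. If the values were equal, Proposition 3 would force $\tilde\pi_2=\delta_b$, $\tilde\pi_1\in\mathcal D_{\lambda_0}(1)$ and $C_\eta(\mu,\tilde\pi_1)=-\delta$. This contradicts (18).

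Finally, take continuous rewards $r_j\downarrow r$. Replacing advantages by rewards shifts both optimal values by the same constant, so we may compute the gaps with rewards. By (10), the dual value for $r_j$ is at least that for $r$. The primal values converge to that for $r$, since they are maxima of decreasing upper semicontinuous functions on a fixed compact set. The gap thus persists for large $j$. ∎

### A.3 Proof of Proposition 1

Since $\tilde\pi_s\in\mathcal D_{\lambda^*}(s)$ for every $s$, the function $u$ in (2) equals $\Phi_{\lambda^*}(s)+\lambda^*d_s(\tilde\pi_s)$. Both terms are nonnegative by Lemmas 2 and 3. Keeping only the term $t=0$ in (2) gives the claim. ∎

### A.4 Proof of Theorem 3

**Lemma 5 (Cost of mixing).** *If $\eta>0$ and $c$ is symmetric, then $C_\eta(\mu,(1-t)\mu+t\nu)\le Lt^2$ for all $\mu,\nu\in\mathcal P(\mathcal A)$ and $t\in[0,1]$.*

*Proof.* Write $\mu_\tau=(1-\tau)\mu+\tau\nu$ and $T_\tau f=-\log K(e^f\mu_\tau)$. The potentials of $(\mu,\mu_t)$ satisfy $f=T_tg$ and $g=T_0f$. In particular, $\operatorname{osc}f\le\log(1/\kappa)$.

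These equations also show that $e^{f\oplus g}k$ integrates to one under both $\mu\otimes\mu$ and $\mu_t\otimes\mu_t$. Applying (9) to the two self-transport terms gives
$$C_\eta(\mu,\mu_t)\le\frac\eta2\langle f-g,\mu-\mu_t\rangle\le\frac{\eta t}2\operatorname{osc}(f-g).\tag{19}$$
We bound the two parts of
$$f-g=(T_tg-T_tf)+(T_tf-T_0f).$$

For the first part, let $f_\tau=f+\tau(g-f)$. The derivative of $T_tf_\tau(a)$ in $\tau$ is $\langle f-g,p_a\rangle$, where $p_a$ is the probability measure proportional to $k(a,\cdot)e^{f_\tau}\mu_t$. Every $p_a$ dominates $\kappa p$, where $p$ is the probability measure proportional to $e^{f_\tau}\mu_t$. Hence this derivative has oscillation at most $(1-\kappa)\operatorname{osc}(f-g)$ in $a$. The same bound holds for its integral over $\tau\in[0,1]$.

For the second part, the derivative of $T_\tau f(a)$ in $\tau$ is
$$-\frac{\langle k(a,\cdot)e^f,\nu-\mu\rangle}{\langle k(a,\cdot)e^f,\mu_\tau\rangle}.$$
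The function $k(a,\cdot)e^f$ takes values in $[\kappa^2\max e^f,\max e^f]$, so this derivative has absolute value at most $\kappa^{-2}-1$. Thus $\operatorname{osc}(T_tf-T_0f)\le2t(\kappa^{-2}-1)$.

Together, these bounds give $\operatorname{osc}(f-g)\le2t(\kappa^{-3}-\kappa^{-1})$. Substituting into (19) completes the proof. ∎

*Proof of Theorem 3.* Write $V_n=V^{\pi^n}$, $e_n=\|V^*-V_n\|_\infty$ and $g_n(s)=\max_aA^{\pi^n}(s,a)\ge0$. By Proposition 1, $V_n$ is nondecreasing in $n$, so $e_n$ is nonincreasing.

A greedy policy exists by (F3), and applying (2) to it gives $g_n\le e_n$. Then (8) yields $\lambda_n\le e_n/\varepsilon$.

In (10), take $\nu=(1-t)\pi^n_s+t\delta_a$, where $a$ attains $g_n(s)$. Proposition 1 and Lemma 5 give
$$V_{n+1}(s)-V_n(s)\ge t\,g_n(s)-\lambda_nLt^2\qquad\text{for all }t\in[0,1].\tag{20}$$

Fix $j$ with $e_j>0$, and put $R=\max\{L/\varepsilon,1/2\}$. For $n\ge j$, we have $\lambda_nL\le Re_j$. The choice $t=g_n(s)/(2Re_j)$ lies in $[0,1]$, so (20) gives
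$$g_n(s)^2\le4Re_j\big(V_{n+1}(s)-V_n(s)\big).$$
Sum over $j\le n<j+N$ and use $V_{j+N}-V_j\le e_j$. By Cauchy–Schwarz and the definition of $N$, at every state,
$$\frac1N\sum_{n=j}^{j+N-1}g_n(s)\le2e_j\sqrt{R/N}\le\frac{(1-\gamma)e_j}2.\tag{21}$$

For any policy $\pi'$ and any $n$ in this range, monotonicity and (2) give
$$V^{\pi'}-V_{j+N}\le V^{\pi'}-V_n\le\sum_{t\ge0}\gamma^tP_{\pi'}^tg_n.$$
Averaging over $n$ and using (21), we get $V^{\pi'}-V_{j+N}\le e_j/2$. Taking the supremum over $\pi'$ gives $e_{j+N}\le e_j/2$. This also holds when $e_j=0$, and the theorem follows. ∎

### A.5 Proof of Proposition 2

The MDP consists of a root and many parallel paths. Each update spends the whole radius, mostly far along the current path, and raises the value at the root by an exponentially small amount.

**Construction.** Put $b_i=(2/3)^{H-i}$ for $0\le i\le H$, $b=b_0$ and $M=\lfloor1/(2b)\rfloor$. Since $b<1/2$, we have $1/4\le Mb\le1/2$. Let
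$$\mathcal A=\{jb:0\le j\le M\}\cup\{b_1,\dots,b_H\}.$$
The states are a root $o$, path states $y_{j,i}$ for $0\le j\le M$ and $1\le i\le H$, and two absorbing states $z_0$ and $\bot$. These pay $1-\gamma$ and $0$, respectively, under every action. We also write $z_{j+1}$ for $y_{j,H}$.

- At $y_{j,i}$, action $0$ pays nothing and leads to $y_{j,i+1}$, or to $\bot$ if $i=H$. Action $b_i$ pays $(1-\gamma)b_i$ and leads to $z_j$ with probability $b_i$.
- At $o$, action $jb$ with $0\le j\le M$ pays $(1-\gamma)jb$. It leads to $y_{j,1}$ with probability $1/2$, and to each of $z_0,\dots,z_{j-1}$ with probability $b$.

All remaining probability goes to $\bot$. Unlisted actions at these states pay nothing and lead to $\bot$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. Let $\rho$ be the average of $\delta_o$ and the uniform distribution.

For $0\le n\le M$, let $\pi^n$ play $nb$ at $o$, play $b_i$ at $y_{j,i}$ for $j<n$, and play $0$ elsewhere. Induction on $j$ gives
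$$V^{\pi^n}(y_{j,i})=b_i\mathbf 1_{\{j<n\}},\qquad V^{\pi^n}(z_j)=\mathbf 1_{\{j\le n\}},\qquad V^{\pi^n}(o)=nb.$$

**The update.** Fix $n<M$. The listed deviations from $\pi^n$ have the following costs and advantages.

| State | New action | Cost | Advantage |
|---|---|---|---|
| $y_{n,i}$ | $b_i$ | $b_i$ | $b_i$ |
| $y_{j,i}$, $j>n$ | $b_i$ | $b_i$ | $(1-\gamma)b_i\le b_i/2$ |
| $y_{j,i}$, $j<n$ | $0$ | $b_i$ | at most $\frac32\gamma b_i-b_i\le b_i/2$ |
| $o$ | $jb$, $j>n$ | $(j-n)b$ | $b+(1-\gamma)(j-n-1)b$ |
| $o$ | $jb$, $j<n$ | $(n-j)b$ | $\frac34\gamma b-(n-j)b<0$ |

Every other deviation has positive cost and nonpositive advantage. For $\lambda=3/4$, the unique maximizer of advantage minus $\lambda$ times cost is therefore the action of $\pi^{n+1}$, at every state. That is, $\mathcal D_{3/4}(s)=\{\pi^{n+1}_s\}$.

The average discrepancy of this update is
$$\varepsilon:=b\,\rho_{\pi^n}(o)+\sum_{i=1}^Hb_i\,\rho_{\pi^n}(y_{n,i}).$$
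Under $\pi^n$, no transition enters $o$, the state $y_{n,1}$ is entered only from $o$, and $y_{n,i+1}$ is entered only from $y_{n,i}$. The probabilities of these transitions and the initial masses do not depend on $n$, so neither does $\varepsilon$. Moreover,
$$\varepsilon\ge\rho_{\pi^n}(y_{n,H})\ge\frac{(1-\gamma)\gamma^H}4\ge\frac1{16H}.$$
With this radius, Proposition 3 shows that $\pi^{n+1}$ attains $G(3/4)$. It also shows that $\pi^{n+1}$ is the only solution of (P), because $\rho_{\pi^n}$ has full support. Thus $\pi^0,\dots,\pi^M$ are the iterates of OT-TRPO.

**The gap.** We have $V^{\pi^M}\ge V^{\pi^n}$ at every state, and $\rho(\{o\})\ge1/2$. For $n\le M/2$, it follows that
$$J(\pi^M)-J(\pi^n)\ge\frac{(M-n)b}2\ge\frac{Mb}4\ge\frac1{16}.$$
Finally, $M/2\ge1/(8b)=(3/2)^H/8$. ∎
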